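\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\rem}{\medskip\noindent{\bf Remark:} }

\title{A short proof of the $O(N)$ hierarchical evaluation of truncated multi-variate normal expectations\\ at fixed rank and resolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the integral of $H(\bx)e^{-\bx^TA\bx/2}$ over a box in $\mathbb{R}^N$. The function $H$ is a short sum of products of one-variable functions satisfying a mild integrability condition, and $A$ is a symmetric positive definite matrix given in nested low-rank form. Huang, Fang, Turkiyyah, Cao, Genton, and Keyes proposed an algorithm for this integral whose cost is $O(N)$ when the ranks and the resolution per variable are fixed. They analyzed tridiagonal and exponential matrices and outlined the general case. We give one short proof of the general result. It uses a Fourier identity, a small Cholesky and QR factorization at each tree node, and Fubini's theorem. All effective variables are standard normal, so no separate analysis of their ranges is needed. We also obtain an explicit bound on the absolute error; the resolution that this bound requires for a given accuracy grows with $N$. The two model matrices are then treated explicitly, and the three potential theory theorems of the original analysis receive short direct proofs.
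\end{abstract}

\section{Introduction}
This paper concerns the $N$-dimensional integral
\begin{equation}\label{eq:phi}
\phi(\ba,\bb;A)=\int_{a_1}^{b_1}\cdots\int_{a_N}^{b_N}H(\bx)\,e^{-\frac12\bx^TA\bx}\dd x_N\cdots\dd x_1,
\end{equation}
where $N\ge2$ and $A$ is symmetric positive definite (SPD). Up to a normalizing constant, $\phi$ is the expectation of $H$ under a truncated multi-variate normal distribution with precision matrix $A$.

For large $N$, such integrals are usually estimated by sampling; see \cite{GB} for a survey. Deterministic recursions are known when the variables form a chain, that is, when $A^{-1}$ or $A$ is tridiagonal \cite{MHK,Craig}. Low-rank blocks of $A$ also yield low-rank tensor approximations of the density \cite{RDGS}. The main result of Huang et al.\ \cite{H} is that $\phi$ can be evaluated in $O(N)$ operations when $H$ is ``low-rank'' and $A$ has ``low-rank'' blocks with ``low-dimensional'' features. Each node of a binary tree carries a function of a bounded number of effective variables. A parent's function is a Gaussian integral of the product of its children's functions, and the root returns $\phi$. There and here, the count $O(N)$ refers to a fixed resolution $M$ per variable.

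The argument in \cite{H} starts at the root and completes a square at every division. This modifies the children's matrices, so one must show that they remain positive definite, that their ranks do not grow, and that the effective variables stay bounded. For the exponential matrix this is done with Green's function formulas for four types of node, and with a leading order analysis whose details are omitted. The general case is outlined.

We start at the leaves and never modify the blocks of $A$. One Fourier identity turns $\phi$ into an expectation over a Gaussian vector with covariance $A$. At each parent we orthonormalize the children's variables and integrate out the directions that are uncorrelated with the rest of the tree. The three questions above then do not arise, and one formula serves for every parent and every admissible matrix. The whole proof, including an error bound, is in Sec.~\ref{sec:proof}.

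The tools are classical. The Fourier identity is the Hubbard--Stratonovich transformation \cite{Hub}, which \cite{H} applies to one square at a time; see \cite[Lemma 3.5]{Bar} for a recent use on all variables at once. The local factorizations are of the kind used in direct solvers for hierarchically semiseparable matrices \cite{CGP,XCGL}. Their probabilistic counterpart is the internal multiscale autoregressive model \cite{FW}. The upward pass is message passing on a tree, and our grid scheme is a form of Markovian quantization \cite{PPP}. Our contribution is to combine these tools into a short and complete proof of the result of \cite{H}.

Sec.~\ref{sec:assume} states the assumptions and Sec.~\ref{sec:proof} proves the main theorem. Secs.~\ref{sec:tri} and~\ref{sec:exp} treat the tridiagonal and exponential matrices. The latter section also proves Theorems 4.1--4.3 of \cite{H}, although the main proof does not need them. Sec.~\ref{sec:general} discusses generalizations and limitations, and Sec.~\ref{sec:end} concludes.

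\section{Low-rank and Low-dimensional Assumptions}\label{sec:assume}
A function $H$ has {\bf rank $P$} if it is a sum of $P$ products of one-variable functions. Costs and errors add over the $P$ terms, so we take $H(\bx)=\prod_k u_k(x_k)$, with no factor vanishing almost everywhere. The factors need not be continuous. We assume
\begin{equation}\label{eq:u}
\int_{a_k}^{b_k}|u_k(x)|\dd x=1,\qquad
\lambda_k:=\sqrt{A_{kk}}\int_{a_k}^{b_k}|x\,u_k(x)|\dd x<\infty .
\end{equation}
For integrable factors on a bounded box this is only a scaling. Without the scaling, all error bounds below are multiplied by $\prod_k\int|u_k|$. Cases such as $H=1$ on an unbounded box are reduced to Eq.~\eqref{eq:u} in Sec.~\ref{sec:general}.

Next, fix a binary tree of depth $d$ whose nodes are sets of indices. The root is $\{1,\dots,N\}$, the leaves are the singletons, and each of the $N-1$ parents $I$ is the disjoint union of its children $J$ and $K$. We write $I^c$ for the complement of $I$. The off-diagonal blocks of $A$ are the blocks $A_{J,K}$ between siblings.

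The ``low-rank'' and ``low-dimensional'' conditions of \cite[Sec.~2]{H} ask that the singular vectors of these blocks, restricted to any node $I$, span a space of bounded dimension. Every column of $A_{I,I^c}$ is the restriction of a column of an off-diagonal block, so it lies in that space. Hence, for a constant $r\ge1$,
\[
\operatorname{rank}A_{I,I^c}\le r\qquad\text{for every node }I.
\]

A linear-time algorithm cannot read $N^2$ entries, so $A$ must be supplied in compressed form. A {\bf nested form of rank $r$} consists of matrices $U_I$ with at most $r$ columns (none at the root), such that the range of $U_I$ contains the columns of $A_{I,I^c}$ and, at every parent,
\begin{equation}\label{eq:nested}
U_I=\diag(U_J,U_K)\,F_I,\qquad A_{J,K}=U_JB_IU_K^T .
\end{equation}
The rank bound guarantees such a form. Indeed, let $U_I$ be a basis of the column space of $A_{I,I^c}$. The first relation follows from $I^c\subset J^c\cap K^c$, and the second from $K\subset J^c$, $J\subset K^c$, and symmetry. The input consists of the diagonal of $A$, the leaf rows $U_{\{k\}}$, and the small matrices $F_I$ and $B_I$, which is $O(r^2N)$ numbers in all.

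We count exact arithmetic operations, square roots, and roundings. One-dimensional integrals are counted separately.

\section{Merging on a Hierarchical Tree}\label{sec:proof}
A random vector is called \emph{standard} if it is Gaussian with mean zero and identity covariance. Empty vectors and matrices are allowed, $(w,t)$ denotes a stacked column vector, and $|\cdot|$ is the Euclidean norm.

\subsection{Decoupling the $x$-variables}
Let $Y$ be a centered Gaussian vector with covariance $A$, so that $e^{-\frac12\bx^TA\bx}=\E\,e^{i\bx^TY}$. Substituting in Eq.~\eqref{eq:phi} and applying Fubini's theorem gives
\begin{equation}\label{eq:dual}
\phi=\E\prod_{k=1}^N\hat u_k(Y_k),\qquad
\hat u_k(y)=\int_{a_k}^{b_k}u_k(x)e^{ixy}\dd x .
\end{equation}

\subsection{Parent-children Relations}
The following theorem generates $Y$ from the root down, passing at most $r$ numbers along each edge.

\begin{theorem}\label{thm:tree}
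Let $A$ be SPD and given in nested form of rank $r$. There are a standard vector $w_I$ for each node and a standard vector $t_I$ for each parent such that
\begin{itemize}
\item $\dim w_I\le r$ and $\dim w_I+\dim t_I\le 2r$;
\item $w_{\rm root}$ is empty and $w_{\{k\}}=Y_k/\sqrt{A_{kk}}$;
\item the vectors $t_I$ are mutually independent, and at every parent
\begin{equation}\label{eq:down}
w_J=W_J(w_I,t_I),\qquad w_K=W_K(w_I,t_I).
\end{equation}
\end{itemize}
The matrices $W_J$, $W_K$ have orthonormal rows, and all of them can be computed in $O(r^3N)$ operations.
\end{theorem}

\begin{proof}
Going up the tree, we construct standard vectors $w_I=X_IY_I$, where $Y_I=(Y_k)_{k\in I}$. Only the small matrices $S_I=X_IU_I$ are stored. At a leaf, $X_{\{k\}}=1/\sqrt{A_{kk}}$.

At a parent, put $X=\diag(X_J,X_K)$. By Eq.~\eqref{eq:nested}, the covariance of $(w_J,w_K)=XY_I$ is
\[
\Gamma_I=XA_{I,I}X^T=\begin{bmatrix}\Id&S_JB_IS_K^T\\ S_KB_I^TS_J^T&\Id\end{bmatrix}.
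\]
Since $w_J$ and $w_K$ are standard, $X$ has full row rank, so $\Gamma_I$ is SPD. Compute a Cholesky factorization and a full QR factorization,
\begin{equation}\label{eq:qr}
\Gamma_I=CC^T,\qquad C^{-1}\diag(S_J,S_K)F_I=Q\begin{bmatrix}S_I\\0\end{bmatrix},
\end{equation}
where $Q$ is orthogonal and $S_I$ has no more rows than columns. With the same division of rows, define
\[
(w_I,t_I)=Q^TC^{-1}(w_J,w_K).
\]
This vector is standard and has the stated dimensions. Eq.~\eqref{eq:down} holds with $W_J$, $W_K$ the two block rows of $CQ$. Each has orthonormal rows, because the diagonal blocks of $\Gamma_I$ are identities. The step costs $O(r^3)$.

Write $w_I=X_IY_I$ and $t_I=ZY_I$. Eqs.~\eqref{eq:nested} and \eqref{eq:qr} give $X_IU_I=S_I$, as required, and $ZU_I=0$. Therefore $\operatorname{Cov}(t_I,Y_{I^c})=ZA_{I,I^c}=0$. So $t_I$ is uncorrelated with both $w_I$ and $Y_{I^c}$. If a parent $I'$ is disjoint from $I$ or strictly contains it, then $t_{I'}$ is by construction a linear function of $w_I$ and $Y_{I^c}$. Thus any two distinct $t$-vectors are uncorrelated. Being jointly Gaussian, they are mutually independent.
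\end{proof}

\subsection{Algorithm Details}
Define the $h$-functions by $h_{\{k\}}(w)=\hat u_k(\sqrt{A_{kk}}\,w)$ and
\begin{equation}\label{eq:up}
h_I(w)=\E\Big\{h_J\big(W_J(w,t_I)\big)\;h_K\big(W_K(w,t_I)\big)\Big\}.
\end{equation}
To discretize, fix $R>0$ and divide $[-R,R]$ into $M\ge2$ equal cells. Let $[v]$ be the result of rounding each coordinate of $v$ to the nearest cell midpoint, with ties rounded up. For grid points $w$, set $\tilde h_{\{k\}}(w)=h_{\{k\}}(w)$ and
\begin{equation}\label{eq:grid}
\tilde h_I(w)=\E\Big\{\tilde h_J\big([W_J(w,[t_I])]\big)\;\tilde h_K\big([W_K(w,[t_I])]\big)\Big\}.
\end{equation}
This is a finite sum. Its weights are products of the $M$ probabilities of a rounded standard normal variable, which are tabulated once. The algorithm is a single upward pass that applies Eqs.~\eqref{eq:qr} and \eqref{eq:grid} at each parent.

\begin{theorem}[Main theorem]\label{thm:main}
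Let $A$ be SPD and given in nested form of rank $r$ on a tree of depth $d$, and let $H=\prod_ku_k$ satisfy Eq.~\eqref{eq:u}. Then
\begin{itemize}
\item every $h_I$ has at most $r$ variables, and $h_{\rm root}=\phi$;
\item $\tilde h_{\rm root}$ is computed from the $M$ weights and $NM$ values of the one-dimensional integrals $\hat u_k$ in $O(r^2M^{2r}N)$ operations and storage, which is $O(N)$ for fixed $r$ and $M$;
\item the error satisfies
\begin{equation}\label{eq:err}
|\tilde h_{\rm root}-\phi|\le 3rd\Big(\frac RM+e^{-R^2/2}\Big)\sum_{k=1}^N\lambda_k .
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
Run Eq.~\eqref{eq:down} from a node $I$ with $w_I$ replaced by a constant $w$, and multiply the resulting values of the leaf functions below $I$. By induction, this product has expectation $h_I(w)$: once $t_I$ is fixed, the two subtrees use independent $t$-vectors, so the expectation factors as in Eq.~\eqref{eq:up}. At the root, Eq.~\eqref{eq:dual} gives $h_{\rm root}=\phi$. The same induction, applied to the rounded recursion $\tilde w_J=[W_J(\tilde w_I,[t_I])]$, gives
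\[
\tilde h_{\rm root}=\E\prod_kh_{\{k\}}(\tilde w_{\{k\}}).
\]

At each parent, Eq.~\eqref{eq:grid} runs over at most $M^{2r}$ grid values of $(w,[t_I])$, at a cost of $O(r^2)$ each. This proves the count.

For the error, put $\eta=R/M+e^{-R^2/2}$. Let $\bar v$ be the point of $[-R,R]^n$ nearest to $v\in\mathbb{R}^n$. Then
\[
|[v]-w|\le|[v]-\bar v|+|\bar v-\bar w|+|\bar w-w|\le \frac{nR}M+|v-w|+\sum_{j=1}^n(|w_j|-R)_+ .
\]
If $w$ is standard, each term of the last sum has mean at most $\sqrt{2/\pi}\int_R^\infty se^{-s^2/2}\dd s\le e^{-R^2/2}$. Hence $\E|[v]-w|\le\E|v-w|+n\eta$ for every random $v$. Apply this to the two roundings that define $\tilde w_J$, which have dimensions at most $r$ and $2r$. Since $\|W_J\|\le1$,
\[
\E|\tilde w_J-w_J|\le\E|\tilde w_I-w_I|+3r\eta .
\]
Thus $\E|\tilde w_{\{k\}}-w_{\{k\}}|\le3rd\eta$ at every leaf. By Eq.~\eqref{eq:u}, $h_{\{k\}}$ is bounded by $1$ and is $\lambda_k$-Lipschitz. Replacing the factors of the product one at a time gives Eq.~\eqref{eq:err}.
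\end{proof}

\rem One interval $[-R,R]$ serves for all variables at all levels, because each of them is standard normal. The cutoff $|t|<7$ used in \cite{H} for the weight $e^{-t^2}$ corresponds to $R=7\sqrt2$, for which $e^{-R^2/2}<10^{-21}$.

\section{Case I: Tridiagonal Matrix}\label{sec:tri}
Let $A$ be any SPD tridiagonal matrix. On the balanced tree of \cite{H}, take for $U_I$ the first and last coordinate vectors of $I$. Theorem~\ref{thm:main} then applies with $r=2$. On the sequential tree, whose parents are the sets $\{1,\dots,k\}$, it applies with $r=1$.

The sequential form can be written explicitly, and it is a Fourier version of the chain recursions in \cite{MHK,Craig}. Write $A=LL^T$ with $L$ lower bidiagonal, so that $Y=Lw$ with $w$ standard. Let $\nu$ be the standard normal measure on $\mathbb{R}$. Integrating $w_1,w_2,\dots$ in turn in Eq.~\eqref{eq:dual} gives
\begin{equation}\label{eq:chain}
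h_0=1,\qquad h_k=T_kh_{k-1},\qquad \phi=\int h_N\dd\nu,
\end{equation}
where, with $L_{1,0}=0$,
\[
T_kf(w)=\int\hat u_k(L_{k,k-1}t+L_{kk}w)f(t)\dd\nu(t).
\]

This form admits a spectral discretization. Let $p_0,p_1,\dots$ be the orthonormal Hermite polynomials in $L^2(\nu)$, and let $\Pi$ be the orthogonal projection onto the first $M$ of them. Set $\tilde h_0=1$, $\tilde h_k=\Pi T_k\tilde h_{k-1}$, and $\phi_M=\int\tilde h_N\dd\nu$. The one-dimensional data are now the moments
\[
\mu_{k,j}=\int_{a_k}^{b_k}x^ju_k(x)e^{-A_{kk}x^2/2}\dd x,\qquad 0\le j\le 2M-2 .
\]

\begin{theorem}\label{thm:tri}
Let $A$ be SPD and tridiagonal, let the box lie in $[-\kappa,\kappa]^N$, and assume Eq.~\eqref{eq:u}. Then $\phi_M$ is computed from the moments in $O(M^2N)$ operations, and with $\Omega=\kappa\max_k\sqrt{A_{kk}}$,
\begin{equation}\label{eq:spectral}
|\phi_M-\phi|\le N\,\Omega^M/\sqrt{M!}\,.
\end{equation}
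\end{theorem}

\begin{proof}
Since $\int p_n(w)e^{isw}\dd\nu(w)=(is)^ne^{-s^2/2}/\sqrt{n!}$, the $(m,n)$ entry of $T_k$ in the Hermite basis is $(iL_{kk})^m(iL_{k,k-1})^n\mu_{k,m+n}/\sqrt{m!\,n!}$. This gives the count.

We have $|\hat u_k^{(m)}|\le\kappa^m$ for all $m\ge0$. Hence $T_k$ is a contraction of $L^2(\nu)$, $|h_k|\le1$, and $|h_k^{(m)}|\le\Omega^m$. The relation $p_n'=\sqrt n\,p_{n-1}$ and Parseval's identity give $\|h_k-\Pi h_k\|\le\|h_k^{(M)}\|/\sqrt{M!}$. Therefore
\[
\|\tilde h_k-h_k\|\le\|\tilde h_{k-1}-h_{k-1}\|+\Omega^M/\sqrt{M!},
\]
and summing over $k$ finishes the proof.
\end{proof}

\section{Case II: Exponential Matrix}\label{sec:exp}
Let $A_{jk}=e^{-|z_j-z_k|/\beta}$, with $\beta>0$ and $z_1<\dots<z_N$. On the balanced tree, the columns $(e^{z_j/\beta})_{j\in I}$ and $(e^{-z_j/\beta})_{j\in I}$ give a nested form of rank $2$. The sequential tree again has $r=1$.

\subsection{Recurrence with One Effective Variable}\label{sec:ou}
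Put $\rho_1=0$ and $\rho_k=e^{-(z_k-z_{k-1})/\beta}$ for $k\ge2$. Starting from independent standard normal variables $Y_N,t_N,\dots,t_2$, define
\[
Y_{k-1}=\rho_kY_k+\sqrt{1-\rho_k^2}\;t_k .
\]
Each $Y_k$ has variance one, and $\operatorname{Cov}(Y_j,Y_k)=\rho_{j+1}\cdots\rho_k=A_{jk}$ for $j<k$. The transformation is invertible, so $A$ is SPD. Integrating $t_2,t_3,\dots$ in turn in Eq.~\eqref{eq:dual} gives Eq.~\eqref{eq:chain} with
\[
T_kf(w)=\hat u_k(w)\int f\Big(\rho_kw+\sqrt{1-\rho_k^2}\;t\Big)\dd\nu(t).
\]
Define $\phi_M$ as before.

\begin{theorem}
Let $A$ be the exponential matrix, let the box lie in $[-\kappa,\kappa]^N$, and assume Eq.~\eqref{eq:u}. Then $\phi_M$ is computed from the $\rho_k$ and the moments in $O(M^2N)$ operations, and Eq.~\eqref{eq:spectral} holds with $\Omega=\kappa\min\{N,\,1/(1-\max_k\rho_k)\}$.
\end{theorem}

\begin{proof}
The integral over $t$ maps $p_n$ to $\rho_k^np_n$. So the entries of $T_k$ are $\rho_k^nq_{m,n}$, where $q_{m,n}=\int\hat u_kp_mp_n\dd\nu$. Starting from $q_{m,0}=i^m\mu_{k,m}/\sqrt{m!}$, they are obtained in $O(M^2)$ operations from
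\[
\sqrt{n+1}\,q_{m,n+1}+\sqrt n\,q_{m,n-1}=\sqrt{m+1}\,q_{m+1,n}+\sqrt m\,q_{m-1,n},
\]
both sides being $\int w\,\hat u_kp_mp_n\dd\nu$. By Jensen's inequality $T_k$ is a contraction of $L^2(\nu)$. Leibniz's rule gives $|h_k^{(m)}|\le\Omega_k^m$, where $\Omega_1=\kappa$ and $\Omega_k=\kappa+\rho_k\Omega_{k-1}\le\Omega$. The error bound follows as in Theorem~\ref{thm:tri}.
\end{proof}

\subsection{Green's Functions and Effective Variables}
We now prove the three theorems that support the particular splitting used in \cite{H}. In probabilistic terms, that splitting is the L\'evy construction of the Ornstein--Uhlenbeck process \cite{TM}. Take $\beta=1$ and $z_j\in[0,1]$.

Each node $p$ has an interval $[a,b]$, obtained from $[0,1]$ by repeated cutting. It carries the equation $v-v''=f$ with one boundary condition at each end: $v'=v$ at $0$, $v'=-v$ at $1$, and $v=0$ at a cut point. Its Green's function is
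\[
G_p(z,y)=g_l(\min(z,y))\,g_r(\max(z,y)),\qquad g_l'g_r-g_lg_r'=1 .
\]
Here $g_l$ is $e^z$ or $\sinh(z-a)$, and $g_r$ is a positive multiple of $e^{-z}$ or $\sinh(b-z)$. At the root, $G_p=\frac12e^{-|z-y|}$. We call $G_p$ positive definite if its matrix at any distinct points of $[a,b]$, other than cut endpoints, is SPD. For a new cut $\zeta\in(a,b)$, put
\[
\psi_p(z)=\frac{G_p(z,\zeta)}{\sqrt{G_p(\zeta,\zeta)}}
=\begin{cases}\tilde\gamma\,g_l(z),&z\le\zeta,\\ g_r(z)/\tilde\gamma,&z\ge\zeta,\end{cases}
\qquad \tilde\gamma=\sqrt{\frac{g_r(\zeta)}{g_l(\zeta)}} .
\]
With our scaling $g_l=e^z$, $g_r=\frac12e^{-z}$ at the root, this gives the value $\tilde\gamma=e^{-\zeta}/\sqrt2$ of \cite{H}.

\begin{theorem}[Theorems 4.1 and 4.2 of \cite{H}]
The kernel $G_p(z,y)-\psi_p(z)\psi_p(y)$ vanishes when $\zeta$ lies between $z$ and $y$. On each of $[a,\zeta]$ and $[\zeta,b]$ it is the child's Green's function, and it is positive definite. The children's solutions are obtained from the parent's solution $v$ by subtracting the single layer potential $v(\zeta)\psi_p/\psi_p(\zeta)$.
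\end{theorem}

\begin{proof}
For $z\le\zeta\le y$, we have $\psi_p(z)\psi_p(y)=g_l(z)g_r(y)=G_p(z,y)$. On either side of $\zeta$, the function $\psi_p$ satisfies the homogeneous equation and the outer boundary condition. Subtracting a multiple of it from $G_p(\cdot,y)$ or from $v$ therefore preserves the equation and that condition, and the stated multiples make the value at $\zeta$ zero. Finally, the child's matrix at a set of points is a Schur complement of the parent's matrix at those points and $\zeta$. Positive definiteness thus passes down from the root, where it was proved in Sec.~\ref{sec:ou}.
\end{proof}

Now let $N$ be a power of two, and let each cut halve the set of locations. For a node with interval $[a,b]$ and a point $c\in[a,b]$, the effective variables $w_1,w_2$ of \cite{H} are defined by
\begin{equation}\label{eq:w}
\sum_pt_p\psi_p(z)=w_1\cosh(z-c)+w_2\frac{\sinh(z-c)}{b-a},\qquad z\in[a,b],
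\end{equation}
where $p$ runs over the proper ancestors of the node.

\begin{theorem}[Theorem 4.3 of \cite{H}, with constants]
Suppose that every subinterval of $[0,1]$ containing $n$ locations has length at most $n/N+D$, and that all $|t_p|\le7$. Then
\[
|w_1|\le C_0,\qquad|w_2|\le6C_0,\qquad C_0=7\big(2+\sqrt2+\sqrt D\,\log_2N\big).
\]
For equally spaced locations filling $[0,1]$, $D=O(1/N)$, so $C_0$ is bounded independently of $N$.
\end{theorem}

\begin{proof}
Let $\ell_p$ be the length of the interval of $p$. At its cut $\zeta$,
\[
1/G_p(\zeta,\zeta)=g_l'/g_l+(-g_r'/g_r).
\]
Both terms are positive. At the root they equal $1$. Elsewhere one of them is $\coth s\ge1/s$ for some $0<s\le\ell_p$. Since $g_l$ increases and $g_r$ decreases, $0\le\psi_p\le\sqrt{G_p(\zeta,\zeta)}\le\sqrt{\ell_p}$. At level $j$ we have $\sqrt{\ell_p}\le2^{-j/2}+\sqrt D$, so the left side of Eq.~\eqref{eq:w} is bounded by $C_0$ in absolute value. Setting $z=c$ bounds $w_1$. At the endpoint farther from $c$, $|\sinh(z-c)|\ge(b-a)/2$. Hence $|w_2|\le2(1+\cosh1)C_0\le6C_0$.
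\end{proof}

\rem Independent uniform locations are also covered. Their empirical distribution function is within $s$ of the uniform one with probability at least $1-2e^{-2Ns^2}$ \cite{Mas}, and one can then take $D=2s$. With $s=N^{-1/3}$, the constant $C_0$ stays bounded and this probability tends to one.

\section{Generalizations and Limitations}\label{sec:general}
The upward pass also supplies the determinant needed to normalize the Gaussian density. The map from $Y$ to the standard vector of all $t$-variables is composed of the leaf scalings and the matrices $Q^TC^{-1}$. Taking determinants gives
\[
\det A=\prod_kA_{kk}\prod_{I\text{ parent}}\det\Gamma_I .
\]

For an unbounded box, choose $\delta>0$ below the least eigenvalue of $A$. One choice that is computable in $O(r^3N)$ operations is $\delta=\det A/(\operatorname{tr}A)^{N-1}$. Replace $A$ by $A-\delta\,\Id$ and $u_k(x)$ by $u_k(x)e^{-\delta x^2/2}$. This changes neither $\phi$ nor the off-diagonal blocks. After scaling, Theorem~\ref{thm:main} therefore applies to all locally integrable factors of at most exponential growth, with constants that depend on $\delta$.

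Three limitations should be kept in mind. First, as in \cite{H}, the prefactor is exponential in $r$. Second, a linear cost at fixed $M$ is not a linear cost at fixed accuracy, and neither \cite{H} nor this paper proves the latter. For Case I with bounded $\Omega$, Eq.~\eqref{eq:spectral} gives error $\epsilon$ with $M=O(\log(N/\epsilon))$. The general bound \eqref{eq:err}, which is of first order, and the bound for Case II on a fixed interval require $M$ to grow polynomially in $N$. Third, our bounds concern absolute error under the scaling \eqref{eq:u}, and $\phi$ may be exponentially small on that scale. We have not analyzed floating point errors or run numerical experiments.

\section{Conclusions}\label{sec:end}
For a low-rank function $H$ and an SPD matrix $A$ in nested low-rank form, the $O(N)$ evaluation of $\phi$ at fixed rank and resolution follows from one step repeated up the tree. The step orthonormalizes the children's variables, keeps the at most $r$ directions that interact with the remaining indices, and integrates out the others. It requires no choice of splitting parameters and no case distinctions, and it leads directly to an error bound.

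\end{document}
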